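# Near-Optimal Sketches for Relative-Error Kernel Density Estimation with Deletions, for Every Nonnegative Kernel on a Finite Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimates over a data stream are usually compressed into samples or into arrays of counters. For most kernels it is not known how much memory a relative-error estimate requires. We determine this amount, up to polylogarithmic factors, for one-pass streams with insertions and deletions and for every kernel with values in $[0,1]$ on a domain of $n$ points. The permitted error is $\epsilon(\mathrm{KDE}(q)+\tau)$, where $\epsilon$ is below an absolute constant and $\tau\in(0,1]$ is any density floor. The bound $T$ on the stream length is at least a fixed polynomial in $n/(\epsilon\tau)$. Random bits and computation are free.

We show that the optimal memory is, within a factor $\mathrm{polylog}\,T$, the rank needed for a family of weighted low-rank approximations of the kernel matrix. The lower bound holds for all streaming algorithms. The upper bound is a linear, mergeable sketch that decodes to a small set of data points with signed weights. For shift-invariant kernels with peak $1$ and mean at most $\tau$, we give a Fourier formula for this rank. The formula yields the exact exponents of $\epsilon$ and $\tau$ for the uniform, Epanechnikov and biweight kernels on large, fine periodic grids of any fixed dimension $d\ge2$.

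**Keywords:** kernel density estimation, sketching, turnstile streams, weighted low-rank approximation, lower bounds

## 1 Introduction

The kernel density estimate of a dataset $\mathcal D$ of $N$ points at a query $q$ is $\mathrm{KDE}(q)=\frac1N\sum_{x\in\mathcal D}k(x,q)$. Anomaly scores and likelihood ratios depend on small values of this quantity, so the useful notion of approximation is multiplicative.

Coleman and Shrivastava [11] asked for a small summary that provides such an approximation while points are added and removed. Their RACE sketch is an array of counters. It has error bounds when $k$ is the collision probability of a locality-sensitive hash (LSH). They also proposed an extension to other kernels, without error bounds. The general question behind their work is how much memory a given kernel needs, and what kind of sketch attains that amount.

**Formal Description of the Problem.** Let $X$ be a set of $n\ge2$ possible data points, let $Q$ be any set of queries, and let $k:X\times Q\to[0,1]$. We assume no symmetry, smoothness or positive definiteness. A stream consists of at most $T$ insertions and deletions. Only points that are present may be deleted, and the final multiset is nonempty. For each fixed stream and query, the algorithm must satisfy

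$$|\widehat K(q)-\mathrm{KDE}(q)|\le\epsilon\,(\mathrm{KDE}(q)+\tau)\tag{1}$$

with probability at least $2/3$. This is a $1\pm2\epsilon$ approximation whenever $\mathrm{KDE}(q)\ge\tau$. Taking $\tau=1$ gives additive error. For a positive kernel, taking $\tau\le\inf k$ gives purely multiplicative error.

We count the bits of state kept between updates. The kernel and a random string are available for free. Let $\mathsf S\ge1$ be the least number of bits that suffices.

In this paper we define a quantity $\mathsf R_\epsilon$, the *weighted rank* of the kernel matrix. Its definition involves no streams, algorithms or randomness. Our main result, Theorem 3, is that

$$\Omega\big(\mathsf R_\epsilon/\log^3T\big)\ \le\ \mathsf S\ \le\ O\big(\mathsf R_\epsilon\log^9T\big)$$

for every $k$ and $\tau$, provided that $\epsilon$ is below an absolute constant and $T\ge\mathrm{poly}(n/\epsilon\tau)$. For streams of that polynomial length, the gap between the bounds is only polylogarithmic in $1/\tau$. An additive guarantee with error $\epsilon\tau$ also implies (1), but that route can lose polynomial factors in $1/\tau$.

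### 1.1 Applications

**Dataset Summaries.** Our sketch holds only counters, but it decodes to a list of points of the current dataset with signed weights. Every query is answered by the weighted kernel sum over this list. Therefore any $s$-bit algorithm for (1), however it works, can be replaced by a mergeable linear sketch of $s\cdot\mathrm{polylog}\,T$ bits that returns $s\cdot\mathrm{polylog}\,T$ weighted data points.

**Choosing a Kernel.** The weighted rank can be computed for standard kernels. Consider $(1-\|x-q\|^2)_+^\beta$ on a sufficiently large and fine periodic grid of fixed dimension $d\ge2$. Up to polylogarithmic factors, the optimal memory is

$$\min\big\{(\epsilon\tau)^{-2/(1+\theta)},\ \epsilon^{\theta-2}\tau^{-1}\big\},\qquad\theta=\min\{1,\,2\beta/(d-1)\}.$$

Thus random sampling is near-optimal for the uniform kernel ($\beta=0$). The Epanechnikov kernel ($\beta=1$) attains the rate $1/(\epsilon\tau)$ in dimensions $2$ and $3$, and in no higher dimension.

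### 1.2 Related Work

| Method | Size for guarantee (1) | Comments |
|---|---|---|
| Random sampling | $\tilde O(1/(\epsilon^2\tau))$ | Any kernel. Supports deletions through $\ell_1$ sampling [16]. |
| RACE [11] | $O(1/(\epsilon\tau)^2)$ counters | LSH kernels. Independent of dimension. |
| Coresets [24] | $\tilde O(\sqrt d/(\epsilon\tau))$ points | Positive definite kernels under regularity conditions. No deletions. |
| Factorization [6] | Depends on norms of a factorization of $k$ | Any matrix. Additive error $\epsilon\tau$. |
| This work | $\tilde\Theta(\mathsf R_\epsilon)$ bits | Any $[0,1]$-valued kernel on a finite domain. Matching lower bound. |

*Table 1: Summary of related work. Tildes hide polylogarithmic factors, which include $\log n$ in the first and last rows.*

**Sampling and Coresets.** Hashing-based estimators [9] reduce the query time of sampling, and discrepancy methods [20, 24] reduce the number of stored points. For a static $0/1$ matrix, Brakensiek and Guruswami [4] characterize the size of multiplicative sparsifiers up to factors of $\epsilon^{-2}$ and logarithms. These results do not determine the memory needed under deletions.

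**Linear Queries with Deletions.** The closest general upper bound is due to Bulánek, Kumar, Meka, Nelson and Sarlós [6]. They turn any factorization of a query matrix into a sketch with additive error, and they prove a streaming lower bound for quantiles. Khanna, Padaki, Singal and Waingarten [21] derive a lower bound for diameter estimation from the minrank of a graph. Weighted rank can be viewed as a quantitative relative of minrank.

**From Streams to Linear Sketches.** Li, Nguyen and Woodruff [23] showed that algorithms for extremely long streams with deletions can be made linear. Hosseini, Lovett and Yaroslavtsev [14] gave a Fourier-analytic reduction for modular updates, and Jiang, Liu and Yu [17] treat streams of polynomial length. Our Lemma 4 follows this line of work, and we prove the version we need. The passage from integer inputs to real subspaces is related to [13]. These reductions do not say how many linear measurements a given problem needs.

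**Sketching Tools.** Our algorithm uses recursive subsampling [5, 15], CountSketch [8], precision sampling [1], and regression from leverage-score samples [12]. Lemma 3 adapts the recursive row sampler of Kapralov, Lee, Musco, Musco and Sidford [19]. Our contribution is the characterization: a least-squares condition that every algorithm must meet is also sufficient, through a combination of these tools.

## 2 Background

We identify a dataset with its multiplicity vector $z$. Write $k_q=k(\cdot,q)$, and let $\odot$ denote the entrywise product. Unmarked vector norms are Euclidean. The letters $c,C$ denote positive constants that may change from line to line. They are absolute except in Section 4.2.

### 2.1 Weighted Rank

Weighted low-rank approximation [26] asks for a low-rank matrix close to a given one, with a separate weight on each entry.

**Definition 1 (Weighted Rank).** *$\mathsf R_\epsilon=\mathsf R_\epsilon(k,\tau)$ is the least $r\ge1$ with the following property. For every finite list of queries $q_1,\dots,q_I$, with repetitions allowed, and every $Z\in\mathbb R_{\ge0}^{I\times X}$, some matrix $G$ of rank at most $r$ satisfies*

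$$\sum_{i}\sum_xZ_{ix}^2\big(k(x,q_i)-G_{ix}\big)^2\ \le\ \epsilon^2\sum_i\Big(\sum_xZ_{ix}\big(k(x,q_i)+\tau\big)\Big)^2.$$

Clearly $\mathsf R_\epsilon\le n$. Within each row, the error is measured in $\ell_2$ and the budget in $\ell_1$.

### 2.2 Random Feature Spaces

For a subspace $V\subseteq\mathbb R^X$ and $z\in\mathbb R_{\ge0}^X$, define

$$e(V;z,q)=\min_{g\in V}\|z\odot(k_q-g)\|,\qquad\mu_q(z)=\sum_xz_x\big(k(x,q)+\tau\big).$$

Taking $g=0$ shows that $e(V;z,q)\le\mu_q(z)$. Call a random subspace $V$ *$\epsilon$-accurate* if

$$\mathbb E\,e(V;z,q)^2\le\epsilon^2\mu_q(z)^2\quad\text{for all }z\ge0\text{ and all }q.$$

Since $e$ is monotone in $z$, it suffices to check strictly positive $z$. This notion resembles the probabilistic dimension of [18], with a different normalization.

**Lemma 1 (Minimax Form).** *$\mathsf R_\epsilon\le r$ if and only if there is an $\epsilon$-accurate random subspace of dimension at most $r$.*

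*Proof.* Suppose $V$ is $\epsilon$-accurate. Sum the inequality over the rows of $Z$, and fix an outcome of $V$ that does at least as well as the average. Choose the rows of $G$ optimally in that subspace.

Conversely, let $r=\mathsf R_\epsilon$, and fix finitely many pairs $(z_i,q_i)$ with $z_i>0$. The map
$$\psi(V)=\big(e(V;z_i,q_i)^2-\epsilon^2\mu_{q_i}(z_i)^2\big)_i$$
is continuous on the compact space of $r$-dimensional subspaces. If the convex hull of its image missed the nonpositive orthant, some $\lambda\ge0$ would satisfy $\langle\lambda,\psi(V)\rangle>0$ for all $V$. This contradicts Definition 1 with rows $\sqrt{\lambda_i}z_i$. So every finite set of constraints is met by some distribution on subspaces. Each constraint is weakly closed and the set of distributions is weakly compact, so one distribution meets them all. ∎

### 2.3 Standard Estimates

**Hashing.** Assign nonnegative masses $a_x$ independently and uniformly to $B$ buckets. Let $\lambda_b$ be the mass of bucket $b$ after its heaviest element is removed. If the full mass of the bucket is $m_b$, then $\lambda_b^2\le\lambda_bm_b\le\sum_{x\ne x'\in b}a_xa_{x'}$. Hence

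$$\mathbb E\sum_b\lambda_b^2\le\frac1B\Big(\sum_xa_x\Big)^2.\tag{2}$$

**Matrix concentration.** The matrix Bernstein inequality [28] gives the following. If $Y_i$ are independent positive semidefinite $r\times r$ matrices with $\|Y_i\|\le b$ and $\|\sum_i\mathbb EY_i\|\le16$, then

$$\Pr\Big[\big\|\textstyle\sum_i(Y_i-\mathbb EY_i)\big\|>\frac1{128}\Big]\le2re^{-c/b}.\tag{3}$$

## 3 Kernel Density Estimation by Regression on Counters

Algorithm 1 uses a subroutine that we call a *row sampler*, constructed in Lemma 3. It is a linear sketch of a vector $y$. It returns sparse nonnegative weights $v_x$ that can replace $y_x^2$ in a least-squares problem.

> **Algorithm 1: Sketch construction and querying**
>
> **Initialize.** Let $J=\lceil\log_2(100n)\rceil$ and $\delta=\epsilon/(4000J)$. Let $D$ be a sufficiently large fixed power of $T$.
> 1. Draw a $\delta$-accurate subspace $V$ of dimension $r=\mathsf R_\delta$, with orthonormal basis matrix $U$.
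> 2. Round $DU$ entrywise to an integer matrix $\Phi$, with rows $\phi_x\in\mathbb Z^r$.
> 3. For $0\le j<J$, draw independent uniform signs $\sigma_{j,x}$, set $c_j=0\in\mathbb Z^r$, and start an independent row sampler with features $\phi$.
>
> **Online pre-processing.** On an update $(x,u)$ with $u=\pm1$, add $u$ to $N$. Then, for each $j$:
> 1. Let $a=u\prod_{i<j}(1-\sigma_{i,x})$.
> 2. Add $a\,\sigma_{j,x}\phi_x$ to $c_j$.
> 3. Add $a$ to coordinate $x$ in sampler $j$.
>
> **Decoding.** Obtain weights $v_j$ from sampler $j$, and set
> $$M_j=I+\sum_xv_{j,x}\phi_x\phi_x^\top,\qquad w_x=\sum_jv_{j,x}\,\phi_x^\top M_j^{-1}c_j.$$
>
> **Query.** Return $\widehat K(q)=\frac1N\sum_xw_x\,k(x,q)$.

**Intuition.** Counters give the exact sum over the dataset of any function in the feature space. Weighted rank says that $k_q$ is close to such a function in $\ell_2$. A small $\ell_2$ error does not control an ordinary sum, but it does control a sum with random signs.

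We therefore discard half of the points and double the rest, and repeat until nothing remains. The change in each round is a randomly signed vector, and the changes add up to the dataset. The best approximation to $k_q$ in a round depends on the unknown data. The row sampler recovers enough points to find a comparable one.

All counters are integer linear functions of $z$. Sketches built with the same random string can be merged by addition.

## 4 Theory

We first compute the weighted rank for shift-invariant kernels in Section 4.1 and for a classical family in Section 4.2. Sections 4.3 and 4.4 prove the main theorem for arbitrary kernels, and they do not depend on the first two. Throughout, $0<\epsilon\le1/2500$, $0<\tau\le1$ and $\alpha=\epsilon\tau$.

### 4.1 Shift-Invariant Kernels

Let $X=Q$ be a finite abelian group, and let $k(x,q)=\kappa(x-q)$. For a character $\chi$, write $\hat g(\chi)=\mathbb E_xg(x)\overline{\chi(x)}$. Minimizing over real decompositions, define

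$$\mathsf F=\min_{\kappa=g+b}\left[\sum_\chi\min\Big\{1,\frac{|\hat g(\chi)|}{\epsilon\tau}\Big\}+\max_x\frac{b(x)^2}{\epsilon^2\tau\,(\kappa(x)+\tau)}\right].$$

The first term pays for large Fourier coefficients individually and for small ones by random Fourier features [25]. The second is the cost of sampling the remainder.

**Theorem 1 (Fourier Formula).** *If $\kappa(0)=1$ and $\mathbb E_x\kappa(x)\le\tau$, then $\mathsf R_\epsilon=\Theta(\mathsf F)$.*

*Proof. Upper bound.* Fix an optimal decomposition. Either $|b(0)|\ge1/2$ or $\sum|\hat g|\ge1/2$, so $\mathsf F\ge1$. Put $m=\lceil4\mathsf F\rceil$.

At most $\mathsf F$ characters have $|\hat g(\chi)|\ge\alpha$, and we keep all of them. The remaining coefficients have total modulus at most $\alpha\mathsf F$. Sample $m$ of their characters independently, in proportion to $|\hat g|$. This gives an unbiased real approximation of the remaining part of $g$, with pointwise variance at most $(\alpha\mathsf F)^2/m$. So the span of the real and imaginary parts of the chosen characters approximates $k_q$ with a residual $\rho$ satisfying
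$$\mathbb E\rho(x)^2\le2\epsilon^2\tau\mathsf F\,(k_q(x)+\tau).$$

Next hash $X$ independently into $m$ buckets, and add the bucket indicators to the space. In each bucket, subtract from $\rho$ its value at a point $x_0$ of largest weight $z_{x_0}$. The squared error in that bucket is
$$\sum_{x\ne x_0}z_x^2(\rho(x)-\rho(x_0))^2\le2\sum_{x\ne x'}z_xz_{x'}\rho(x)^2,$$
where both sums range over the bucket. The expected total is at most
$$\frac2m\|z\|_1\cdot2\epsilon^2\tau\mathsf F\mu_q(z)\le\epsilon^2\mu_q(z)^2,$$
because $\tau\|z\|_1\le\mu_q(z)$. The space has dimension $O(\mathsf F)$.

*Lower bound.* Let $V$ be $\epsilon$-accurate of dimension at most $r=\mathsf R_\epsilon$. After a random translation, its law is translation invariant. Draw $m\ge8r$ independent uniform points $y_1,\dots,y_m$. Call $x$ *balanced* if some $\varphi\in\mathbb R^m$ with $\|\varphi\|\le1$ satisfies $g(x)=\sum_j\varphi_jg(y_j)$ for all $g\in V$.

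*Step 1: every $x$ is balanced with the same probability $p\ge3/4$.* Given any list of $m+1$ points, let $\Pi$ project onto the orthogonal complement of the restriction of $V$ to the list. Since $\sum_i(1-\Pi_{ii})\le r$, at most $2r$ indices have $\Pi_{ii}<1/2$. For every other index, column $i$ of $\Pi$ divided by $\Pi_{ii}$ has $i$th entry $1$ and squared norm at most $2$. So that point is balanced by the rest. Exchangeability and translation invariance give the claim.

*Step 2: $r>1/(64\tau)$.* Suppose not, and take $m=8r$, so that $m\tau\le1/8$. Let $z$ put weight $m\tau$ on $0$ and add weight $1$ for each $y_j$. With probability at least $1/2$, the point $0$ is balanced and $\sum_j\kappa(y_j)\le1/2$. In that case, for the optimal $g\in V$,
$$\tfrac12\le(\kappa-g)(0)-\sum_j\varphi_j(\kappa-g)(y_j)\le\frac{2\,e(V;z,0)}{m\tau}.$$
Thus $\mathbb Ee\ge m\tau/8$. Accuracy gives $\mathbb Ee\le\epsilon\,\mathbb E\mu_0(z)\le4\epsilon m\tau$, a contradiction.

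*Step 3: a dual inequality.* From now on let $m=64r\ge1/\tau$. If $x$ is balanced, let $\Psi_x$ be its least-norm vector $\varphi$ divided by $p$. Otherwise let $\Psi_x=0$. Define
$$\Gamma(x-x')=\mathbb E\langle\Psi_x,\Psi_{x'}\rangle,\qquad(\mathcal Pf)(x)=\mathbb E\sum_j\Psi_{x,j}f(y_j).$$
The function $\Gamma$ is positive definite, and $\sum_\chi\hat\Gamma(\chi)=\Gamma(0)\le2$. The operator $\mathcal P$ commutes with translations, so $\mathcal P\chi=\pi_\chi\chi$. By Cauchy–Schwarz,
$$|\pi_\chi|^2\le m\,\mathbb E\big\|\mathbb E_x\overline{\chi(x)}\Psi_x\big\|^2=m\hat\Gamma(\chi),\qquad\text{so}\qquad\sum_\chi|\pi_\chi|^2\le2m.$$

Put $W=1+\kappa/\tau$, so that $\mathbb E_xW\le2$. Take a real vector $w$ with $\sum_x|w_x|\sqrt{W(x)}=1$, and let $\|w\|_*=\max_\chi|\sum_xw_x\chi(x)|$. In each of $m$ independent trials, select $x_i=x$ with probability $|w_x|/\sqrt{W(x)}$, and select nothing with the remaining probability. The functional
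$$\Lambda(f)=\sum_i\mathrm{sign}(w_{x_i})\sqrt{W(x_i)}\,\Big(\frac{\mathbf 1[x_i\text{ balanced}]}pf(x_i)-\sum_j\Psi_{x_i,j}f(y_j)\Big)$$
vanishes on $V$, and $\mathbb E\Lambda(\kappa)=m\langle w,\kappa-\mathcal P\kappa\rangle$.

Let $h$ be the coefficient vector of $\Lambda$ on the list of all $x_i$ and $y_j$. The trials are independent given $V$ and the $y_j$, so
$$\mathbb E\|h\|^2\le4m+m^2\,\mathbb E\Big\|\sum_xw_x\Psi_x\Big\|^2\le4m+2m^2\|w\|_*^2.$$

Let $z$ count the occurrences of each point in the list. It is independent of $V$, and $|\Lambda(\kappa)|\le\|h\|\,e(V;z,0)$ because $z_x\le z_x^2$. Moreover, $\mu_0(z)/\tau$ is a sum of independent terms in $[0,2/\tau]$ with total mean at most $3m$. Hence $\mathbb Ee^2\le\alpha^2(9m^2+6m/\tau)\le16\alpha^2m^2$. Cauchy–Schwarz and homogeneity now give, for every real $w$,
$$|\langle w,\kappa-\mathcal P\kappa\rangle|\le8\alpha\sqrt m\sum_x|w_x|\sqrt{W(x)}+6\alpha m\|w\|_*.$$

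*Step 4: the decomposition.* The right side is the support function of a sum of two compact convex sets. Therefore $\kappa-\mathcal P\kappa=a+b$ for real functions with $\sum|\hat a|\le6\alpha m$ and $|b|\le8\alpha\sqrt{mW}$. Set $g=\mathcal P\kappa+a$.

At most $8m$ characters have $|\pi_\chi|>1/2$. For the others, $|\hat\kappa|\le2|\hat a|+2|\hat b|$, and so $|\hat g|\le2|\hat a|+2|\pi_\chi||\hat b|$. By Cauchy–Schwarz and Parseval, these coefficients have total modulus at most
$$12\alpha m+2\sqrt{2m}\cdot8\alpha\sqrt{2m}=44\alpha m.$$
It follows that $\mathsf F\le(8+44+64)m=O(r)$. ∎

Suppose further that $\mathbb E_x\kappa\le\alpha$, so that every $|\hat\kappa(\chi)|\le\alpha$. In an optimal decomposition, $\mathbb E_xb^2\le2\alpha^2\mathsf F$. The at most $\mathsf F$ large coefficients of $g=\kappa-b$ therefore have total modulus at most $(1+\sqrt2)\alpha\mathsf F$. Thus

$$\sum_\chi|\hat g(\chi)|\le4\alpha\mathsf F,\qquad|b|\le\epsilon\sqrt{\tau\mathsf F(\kappa+\tau)}.\tag{4}$$

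Evaluating $\kappa=g+b$ at $0$ gives $\mathsf F=\Omega(1/\alpha)$. If such a kernel is also positive definite, then $\sum|\hat\kappa|=1$, and so $\mathsf R_\epsilon=\Theta(1/(\epsilon\tau))$.

### 4.2 The Epanechnikov Family

Fix $d\ge2$ and $\beta\ge0$. Constants in this subsection may depend on both. Let $\kappa(x)=(1-\|x\|^2)^\beta$ for $\|x\|<1$, and let $\kappa(x)=0$ otherwise. The domain is the periodic grid $(\Delta^{-1}\mathbb Z/L\mathbb Z)^d$, for integers $L$ and $\Delta$.

**Theorem 2 (Exact Exponents).** *Suppose $L\ge3(\epsilon\tau)^{-1/d}$ and $\Delta\ge C\epsilon^{-4}$. Put*
$$\theta=\min\{1,2\beta/(d-1)\},\qquad m_*=\min\{(\epsilon\tau)^{-2/(1+\theta)},\ \epsilon^{\theta-2}\tau^{-1}\}.$$
*Then $c\,m_*\le\mathsf R_\epsilon\le C\,m_*\log(1/\epsilon)$.*

*Proof.* The mean of $\kappa$ is at most $(3/L)^d\le\alpha$, so Theorem 1 and (4) apply. Let $\nu=(d-1)/2$. When $\beta\le\nu$, define $R_*$ by $R_*^\nu=\min\{\alpha^{-1/(1+\theta)},1/\epsilon\}$. Then $1\le R_*\le\epsilon^{-2}$, and substitution gives

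$$m_*=\frac{R_*^{\nu-\beta}}\alpha=\min\Big\{\frac{R_*^{-2\beta}}{\alpha^2},\ \frac{R_*^{-\beta}}{\epsilon\alpha}\Big\}.\tag{5}$$

*Upper bound.* A dyadic partition of unity gives
$$\kappa(x)=\sum_{j\ge0}2^{-j\beta}\psi_j(x),\qquad\psi_j(x)=\psi\big(2^j(1-\|x\|^2)\big),$$
with $0\le\psi\in C_c^\infty((1/2,2))$. The support of $\psi_j$ has volume $O(2^{-j})$, and its derivatives of order $i$ are $O(2^{ij})$. Apply Cauchy–Schwarz with weight $(1+2^{-j}\|\xi\|)^d$, followed by Parseval. This bounds the sum of the moduli of its Fourier coefficients on the torus by $O(2^{jd/2}2^{-j/2})=O(2^{j\nu})$. Restriction to the grid does not increase this sum.

If $\beta>\nu$, take $g=\kappa$ to get $\mathsf F=O(1/\alpha)$. Otherwise let $g$ consist of the terms with $2^j\le R_*$. Then
$$\sum|\hat g|=O\big(R_*^{\nu-\beta}\log(2R_*)\big),\qquad0\le b\le\min\{\kappa,(2/R_*)^\beta\}.$$
Since $b^2/(\kappa+\tau)\le\min\{b^2/\tau,b\}$, the bound follows from (5).

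*Lower bound.* The case $\beta>\nu$ follows from $\mathsf F=\Omega(1/\alpha)$. Otherwise let $R=C_1R_*$ for a large constant $C_1$. The hypothesis on $\Delta$ lets us assume $\Delta\ge R^2$.

The function $u^\beta\mathbf 1[u>0]$ is not a polynomial on $(-\frac12,\frac12)$. So some smooth function compactly supported there has a $d$th derivative $\zeta$ with $\int_0^\infty\zeta(u)u^\beta\,du=1$. We test against
$$w(x)=R\,\zeta\big(R(1-\|x\|^2)\big).$$
Polar coordinates give $\int\kappa w\ge cR^{-\beta}$, $\int|w|\le C$, and
$$\hat w(\xi)=\int\zeta(u)A_\xi(1-u/R)\,du,\qquad A_\xi(v)=\tfrac12v^{(d-2)/2}\hat\omega(\sqrt v\,\xi),$$
where $\omega$ is surface measure on the unit sphere.

Each derivative of $\hat\omega$ is $O((1+\|\xi\|)^{-\nu})$ [27, Chapter VIII]. Hence $|A_\xi^{(i)}|\le C(1+\|\xi\|)^{i-\nu}$ on $[\frac12,\frac32]$ for $i\le d$. Use $i=0$ when $\|\xi\|\ge R$, and integrate by parts $d$ times otherwise. In both cases $|\hat w(\xi)|\le CR^{-\nu}$.

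These three estimates remain true for grid sums with weight $\Delta^{-d}$:

- For the Fourier estimate, apply Poisson summation and $|\hat w(\xi)|\le C(R/\|\xi\|)^{d+1}$. The extra terms total $O((R/\Delta)^{d+1})=O(R^{-\nu})$.
- A radial function with bounded support and radial variation $v$ is a signed superposition of ball indicators, so its grid sum has error $O(v/\Delta)$. Here $v=O(R^{1-\beta})$ for $\kappa w$ and $v=O(R)$ for $|w|$.

On the support of $w$ we have $\kappa\le R^{-\beta}$. Pairing $\kappa=g+b$ with $w$ and using (4) gives
$$cR^{-\beta}\le C\alpha\mathsf FR^{-\nu}+C\epsilon\sqrt{\tau\mathsf F(R^{-\beta}+\tau)}.$$
By (5), this forces $\mathsf F\ge c\,m_*$. ∎

### 4.3 Sketching Arbitrary Kernels

**Theorem 3 (Optimal Memory).** *There are absolute constants $c,C,C_0>0$ with the following property. Let $k:X\times Q\to[0,1]$ with $|X|=n\ge2$. Let $0<\epsilon\le1/2500$, $0<\tau\le1$ and $T\ge(n/\epsilon\tau)^{C_0}$.*

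*(a) Algorithm 1 is a linear sketch of at most $C\,\mathsf R_\epsilon\log^9T$ bits that satisfies (1) with probability at least $2/3$ for each stream and query. With probability at least $0.99$, its weight vector $w$ is supported on at most $C\,\mathsf R_\epsilon\log^5T$ points of the dataset.*

*(b) Every algorithm for (1) uses at least $c\,\mathsf R_\epsilon/\log^3T$ bits.*

We prove (a) here and (b) in Section 4.4. Both parts need to change the accuracy parameter.

**Lemma 2 (Improving the Accuracy).** *For $0<\gamma\le1/8$ and $t\ge1$, we have $\mathsf R_{\gamma/t}\le Ct^2\log(t/\gamma)\,\mathsf R_\gamma$.*

*Proof.* Let $V'$ be the sum of the constant functions and $\ell$ independent $\gamma$-accurate subspaces. For fixed $z$ and $q$, Markov's inequality gives $e(V';z,q)\le2\gamma\mu_q(z)$ except with probability $4^{-\ell}$. Since $V'$ contains the constants, we may approximate $f=k_q+\tau$ in place of $k_q$.

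Fix a point $x_0$, and let $\lambda=\sum_{x\ne x_0}z_xf(x)$. We claim that $e(V';z,q)\le16\gamma\lambda$ except with probability $4^{-\ell}$. If $\lambda=0$, a constant function has zero error. Otherwise, change the weight of $x_0$ to $\lambda/f(x_0)$, and call the result $z'$. Then $\mu_q(z')=2\lambda$. Except with probability $4^{-\ell}$, some $g\in V'$ therefore has $\|z'\odot(f-g)\|\le4\gamma\lambda$.

The coordinate $x_0$ shows that $\rho=g(x_0)/f(x_0)$ satisfies $|\rho-1|\le4\gamma\le1/2$. The function $g/\rho$ agrees with $f$ at $x_0$, and
$$f-g/\rho=\big((\rho-1)f+(f-g)\big)/\rho.$$
Its weighted error on the other points is at most $2(4\gamma\lambda+4\gamma\lambda)$. This proves the claim.

Now hash $X$ into $B$ buckets. Let $V''$ consist of the functions that agree on each bucket with some member of $V'$. Apply the claim in each bucket, with $x_0$ maximizing $z_xf(x)$. By (2),
$$\mathbb E\,e(V'';z,q)^2\le\big(256\gamma^2/B+4^{-\ell}\big)\mu_q(z)^2.$$
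Take $B=\lceil512t^2\rceil$ and the least $\ell$ with $4^{-\ell}\le\gamma^2/(2t^2)$. Then $V''$ is $(\gamma/t)$-accurate, and $\dim V''\le B(\ell\,\mathsf R_\gamma+1)$. ∎

**Lemma 3 (Row Sampler).** *Let $n,r\le P$. Let the known vectors $\phi_x\in\mathbb Z^r$ and the unknown vector $y\in\mathbb Z^X_{\ge0}$ have entries bounded by $P$ in absolute value. There is a random linear sketch of $y$, with $O(r\log^4P)$ counters of $O(\log P)$ bits, that returns $v\in\mathbb R_{\ge0}^X$. There is an event $\mathcal E$ of probability at least $1-1/P$ such that:*

1. *On $\mathcal E$, the vector $v$ has $O(r\log P)$ nonzero entries, all in the support of $y$.*
2. *On $\mathcal E$, $\ I+\sum_xy_x^2\phi_x\phi_x^\top\preceq128\big(I+\sum_xv_x\phi_x\phi_x^\top\big)$.*
3. *For every $x$, $\ \mathbb E[v_x\mathbf 1_{\mathcal E}]\le16y_x^2$.*

*Proof.* Points with $\phi_x=0$ receive $v_x=0$ and are ignored. Put
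$$A=256,\qquad L=\lceil C\log P\rceil,\qquad\Sigma_\gamma=\gamma I+\sum_xy_x^2\phi_x\phi_x^\top.$$
We use one independent stage for each $\gamma=\gamma_0,\gamma_0/2,\dots,1$, where $\gamma_0$ is the least power of two with $\gamma_0\ge P^6$. All stages are sketched in parallel and decoded in order. Stage $\gamma$ is decoded using a matrix $M$ from the earlier stages that satisfies
$$\Sigma_\gamma/A\preceq M\preceq A\Sigma_\gamma.$$
For the first stage, $M=\gamma_0I$ works.

*The counters.* Draw independent powers of two $p_x\le2^L$ with $\Pr[p_x\ge2^i]=4^{-i}$ for $0\le i\le L$. Then $\mathbb Ep_x^2\le2L$. Let $a_x=p_xy_x$. Keep $L$ independent hash tables with $200AL^2$ buckets each. Each table has its own random signs $s_x$, and each bucket stores $\sum s_xa_x\phi_x$ over its points. The counters do not depend on $M$.

*Estimating $a_x$.* Define
$$\ell_x=\phi_x^\top M^{-1}\phi_x,\qquad t_x=(L\ell_x)^{-1/2},\qquad g_x(x')=\phi_{x'}^\top M^{-1}\phi_x/\ell_x.$$
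Then $g_x(x)=1$ and $\sum_{x'}y_{x'}^2g_x(x')^2\le A/\ell_x=ALt_x^2$. From the bucket containing $x$ we can compute $s_x\sum_{x'}s_{x'}a_{x'}g_x(x')$, which is $a_x$ plus noise.

The independent variables $\min\{1,\,a_{x'}^2g_x(x')^2/(ALt_x^2)\}$ have total mean at most $2L$. By a Chernoff bound, their sum is at most $6L$ except with probability $e^{-L}$. In that case at most $6L$ of the terms $a_{x'}^2g_x(x')^2$ exceed $ALt_x^2$, and the rest sum to at most $6AL^2t_x^2$.

In one table, a large term from another point lands in the bucket of $x$ with probability at most $1/8$. By Chebyshev's inequality, the other terms contribute more than $t_x/2$ with probability at most $1/8$. Take the median $\hat a_x$ over the tables. Except with probability $ne^{-cL}$, we have $|\hat a_x-a_x|\le t_x/2$ for all $x$.

*The weights.* Set $v_x=\max\{\hat a_x/p_x,t_x\}^2$ if $\hat a_x\ge t_x$, and $v_x=0$ otherwise. When the estimates are accurate, $v_x^-\le v_x\le v_x^+$, where
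$$v_x^-=\tfrac14\max\{y_x,t_x\}^2\,\mathbf 1[a_x\ge2t_x],\qquad v_x^+=4\max\{y_x,t_x\}^2\,\mathbf 1[a_x\ge t_x/2].$$
Given $M$, these bounds are independent across $x$.

We have $\Pr[p_x\ge u]\le u^{-2}$ for $u>0$, and $\Pr[p_x\ge u]\ge u^{-2}/4$ for $1\le u\le2^L$. Also $2t_x\le2^L$, because $t_x^2\le\|M\|\le4AP^6$. It follows that
$$y_x^2/64\le\mathbb Ev_x^-\le\mathbb Ev_x^+\le16y_x^2.$$

If $y_x\ge2t_x$, both bounds are deterministic. Otherwise $v_x^\pm\le16t_x^2$, and so $v_x^\pm\,\phi_x^\top\Sigma_\gamma^{-1}\phi_x\le16A/L$. Conjugate by $\Sigma_\gamma^{-1/2}$ and apply (3) to the random terms. Except with probability $4re^{-cL}$,
$$\Sigma_\gamma/128\preceq\gamma I+\sum_xv_x\phi_x\phi_x^\top\preceq17\,\Sigma_\gamma.$$
Since $\Sigma_{\gamma/2}\preceq\Sigma_\gamma\preceq2\Sigma_{\gamma/2}$, the middle matrix can serve as $M$ in the next stage.

The expected number of points with $v_x^+>0$ is at most $4L\sum_xy_x^2\ell_x\le4ALr$. By a Chernoff bound, the number is $O(Lr)$ except with probability $e^{-L}$. Each such point has $y_x>0$. Let $\mathcal E$ be the event that all $O(\log P)$ stages succeed, and output the weights from the stage $\gamma=1$. ∎

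*Proof of Theorem 3(a).* Define $y^0=z$ and $y^{j+1}=(1-\sigma_j)\odot y^j$. Sampler $j$ sketches $y^j$, and $c_j=\Phi^\top(\sigma_j\odot y^j)$. We have $\mathbb Ey^j=z$ and $\|y^j\|\le200nT$. Lemma 3 applies with $P$ a fixed power of $T$. Let $\mathcal E_j$ be its success event at level $j$. All these events hold together with probability at least $0.99$.

Fix $q$. Define the true and sampled losses
$$\mathcal L_j(u)=\|y^j\odot(k_q-\Phi u)\|^2+\|u\|^2,\qquad\widetilde{\mathcal L}_j(u)=\sum_xv_{j,x}\big(k_q(x)-\phi_x^\top u\big)^2+\|u\|^2.$$
Let $u_j^*$ and $\hat u_j$ be their minimizers. Then $\hat u_j=M_j^{-1}\sum_xv_{j,x}k_q(x)\phi_x$, and so $N\widehat K(q)=\sum_j\langle c_j,\hat u_j\rangle$.

With probability at least $1-n2^{-J}\ge0.99$, we have $y^J=0$. In that case $z=\sum_j\sigma_j\odot y^j$, and

$$N\big(\mathrm{KDE}(q)-\widehat K(q)\big)=\sum_{j<J}E_j,\qquad E_j=\langle\sigma_j\odot y^j,\ k_q-\Phi\hat u_j\rangle.\tag{6}$$

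*The sampled regression is accurate.* Expand each quadratic loss around its minimizer. On $\mathcal E_j$, part 2 of Lemma 3 gives
$$\mathcal L_j(\hat u_j)-\mathcal L_j(u_j^*)\le128\,(\hat u_j-u_j^*)^\top M_j(\hat u_j-u_j^*)\le128\,\widetilde{\mathcal L}_j(u_j^*).$$
By part 3, $\mathbb E[\mathcal L_j(\hat u_j)\mathbf 1_{\mathcal E_j}\mid y^j,V]\le2049\,\mathcal L_j(u_j^*)$. The signs $\sigma_j$ are independent of $y^j$, $V$ and sampler $j$. Therefore
$$\mathbb E\big[|E_j|\mathbf 1_{\mathcal E_j}\big]\le46\,\mathbb E\sqrt{\mathcal L_j(u_j^*)}.$$

*The best loss is small.* Let $y'=y^j+(\tau/n)\mathbf 1$, and let $g\in V$ attain $e=e(V;y',q)$. Then $\|g\|\le\sqrt n+ne/\tau$. For $u=U^\top g/D$, every entry of $\Phi u-g$ has modulus at most $\sqrt r\|g\|/D$. Since $D$ is a large power of $T$,
$$\sqrt{\mathcal L_j(u_j^*)}\le e+(\sqrt r\|y^j\|+1)\|g\|/D\le2e+\delta\tau.$$
The subspace $V$ is independent of $y^j$, so $\mathbb Ee\le\delta(\mu_q(z)+2\tau)$. Also $\mu_q(z)\ge\tau$. Hence $\mathbb E\sqrt{\mathcal L_j(u_j^*)}\le7\delta\mu_q(z)$.

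*Conclusion.* We have $\sum_j\mathbb E[|E_j|\mathbf 1_{\mathcal E_j}]\le322J\delta\mu_q(z)\le0.09\,\epsilon\mu_q(z)$. Since $\mu_q(z)=N(\mathrm{KDE}(q)+\tau)$, Markov's inequality and (6) give (1) with probability at least $0.89$.

Lemma 2 gives $r=O(\mathsf R_\epsilon\log^3T)$. The memory and support bounds follow by summing those of Lemma 3 over the $J=O(\log T)$ levels. ∎

### 4.4 Optimality for Arbitrary Kernels

We now extract an accurate random subspace from an arbitrary algorithm. The first step shows that, after a random prefix, a small-memory algorithm barely notices a large family of changes to the data. The proof uses the Riesz-product argument behind Chang's lemma [7]. We write $d_{\rm TV}$ for total variation distance.

**Lemma 4 (Undetected Changes).** *Let $s\ge1$ be an integer and let $0<\eta\le1/10$. There is a random insertion-only stream of length at most $(ns/\eta)^C$, divided into blocks, with the following property. Run any deterministic automaton with $2^s$ states on it. Let $\varsigma$ be the sequence of states at the ends of the blocks, and let $S$ be the total inserted vector conditioned on $\varsigma$.*

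*With probability at least $1-\eta$ over $\varsigma$, there is a set $B\subseteq X$ of size $O(s\log(s/\eta))$ such that each $x\notin B$ has a vector $b_x\in\{0,\pm1\}^X$ satisfying*
$$b_x(x)=1,\qquad\mathrm{supp}(b_x)\subseteq B\cup\{x\},\qquad d_{\rm TV}(S,S+b_x)\le\eta.$$

*Proof.* Put
$$m=\lceil C_1s\log(s/\eta)\rceil,\qquad\rho=\eta/(C_2m),\qquad R=\lceil49s/\rho^2\rceil.$$
Choose $C_2$ large, and then $C_1$ so large that $m\ge48s$ and $2^m>\lceil1/\rho\rceil^{48s}$. Choose $t=O(n\log(nR/\eta))$ with $4(Rt+1)^n2^{-t}\le\eta/2$.

The stream has $t$ independent blocks. Each inserts, in a fixed order, a vector $Z$ with independent $\mathrm{Bin}(R,1/2)$ coordinates. Given $\varsigma$, the blocks remain independent, and block $j$ is conditioned on the event $A_j$ that it makes the prescribed state transition. There are at most $2^{st}$ state sequences. So, except with probability $2^{-st}\le\eta$, we have $\prod_j\Pr[A_j]\ge2^{-2st}$. Fix such a sequence.

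For $\xi\in(\mathbb R/\mathbb Z)^X$, let
$$\varphi_j(\xi)=\mathbb E[e^{2\pi i\langle\xi,Z\rangle}\mid A_j],\qquad\Xi=\Big\{\xi:\ \frac1t\sum_j|\varphi_j(\xi)|\ge\frac12\Big\}.$$
Outside $\Xi$, the characteristic function of $S$ has modulus at most $2^{-t}$, by the AM–GM inequality.

*Few frequencies approximately generate $\Xi$.* Call $\xi_1,\dots,\xi_\ell$ *separated* if each nontrivial $\{0,\pm1\}$ combination has a coordinate farther than $\rho$ from the integers. Suppose such a family lies in $\Xi$ and has $\ell\le49s$. Define
$$\Pi_j(Z)=\prod_{i\le\ell}\Big(1+\tfrac14\cos\big(2\pi\langle\xi_i,Z\rangle-\arg\varphi_j(\xi_i)\big)\Big).$$
Expanding the product gives $\mathbb E\Pi_j\le1+(5/4)^\ell\cos(\pi\rho)^R\le2$. Using $\ln(1+u)\ge u-u^2$ for $|u|\le1/4$, and then Jensen's inequality,
$$\frac14\sum_i|\varphi_j(\xi_i)|-\frac\ell{16}\le\mathbb E[\ln\Pi_j\mid A_j]\le\ln\frac2{\Pr[A_j]}.$$
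Averaging over $j$ gives $\ell/16\le3s$. Subfamilies of separated families are separated, so every separated family in $\Xi$ has at most $48s$ members. Fix a maximal one. Each $\xi\in\Xi$ is then within $\rho$, in every coordinate, of a $\{0,\pm1\}$ combination of its members.

*Any $m$ points support an undetected change.* Apply the pigeonhole principle to the $2^m$ subsets of these points. This gives a nonzero $h\in\{0,\pm1\}^X$ supported on them, with every $\langle\xi_i,h\rangle$ within $\rho$ of an integer. So for all $\xi\in\Xi$, the number $\langle\xi,h\rangle$ is within $\vartheta=2m\rho\le1/4$ of an integer.

Fix an even real Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Let $\lambda$ be the probability mass function of $S$, and put
$$\lambda'=\sum_{j\in\mathbb Z}\vartheta\,\psi(\vartheta j)\,\lambda(\cdot-jh).$$
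By Poisson summation, this multiplies the characteristic function by a number in $[0,1]$ that equals $1$ on $\Xi$. Fourier inversion gives $|\lambda-\lambda'|\le2^{-t}$ pointwise. Also $\|\lambda'-\lambda'(\cdot-h)\|_1\le\vartheta\|\psi'\|_1$. Summing over the supports of $S$ and $S+h$ yields
$$\|\lambda-\lambda(\cdot-h)\|_1\le\vartheta\|\psi'\|_1+4(Rt+1)^n2^{-t}\le\eta.$$

Finally, let $B$ be a maximal set that supports no nonzero $h\in\{0,\pm1\}^X$ with $d_{\rm TV}(S,S+h)\le\eta$. We have shown that $|B|<m$. Maximality provides each $b_x$, after a change of sign if necessary. ∎

*Proof of Theorem 3(b).* Suppose an algorithm uses $s_0\ge1$ bits. We may assume $s_0\le n$, since $\mathsf R_\epsilon\le n$. Take the median of $O(\log(1/\epsilon))$ copies, and add a clock and a counter for $N$ to the state. The result uses $s=O(s_0\log T)$ bits and is a deterministic automaton for each random string. On a final dataset $\zeta$, it estimates $\langle k_q,\zeta\rangle$ within $\epsilon\mu_q(\zeta)$, except with probability $\epsilon^2$.

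*The subspace.* Put $M=\lceil500n^3/\epsilon\rceil$ and $\eta=\epsilon^2\tau/(20M)$. Run the prefix of Lemma 4, and let $\omega$ consist of the random string and the state sequence. If the conclusion of the lemma holds, set $H=\mathrm{span}\{b_x\}$ and $V=H^\perp$. Otherwise set $V=\{0\}$. Then
$$\dim V=O(s\log(s/\eta))=O(s_0\log^2T).$$
We show that $V$ is $301\epsilon$-accurate.

To present a dataset $\zeta$ after the prefix, apply the updates $\zeta-S$ one coordinate at a time. Each multiplicity moves monotonically to its target, so it stays nonnegative. Given $\omega$ and $q$, the answer is a function of $\zeta-S$. For integers $a_x$, the answers on $\zeta$ and on $\zeta+\sum a_xb_x$ are therefore within total variation distance $\eta\sum|a_x|$.

*A smooth random dataset.* Fix $q$ and $z>0$, scaled so that $\mu_q(z)=1$. Then $\|z\|_1\le1/\tau$. Put $M_x=\lceil Mz_x\rceil+100n^2$. Independently of $\omega$, draw $\zeta$ with independent coordinates
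$$\Pr[\zeta_x=j]=\frac2{M_x}\sin^2\frac{\pi j}{M_x},\qquad0<j<M_x.$$
The whole stream has length at most $(n\log T/\epsilon\tau)^C$, which is at most $T$ when $C_0$ is large.

The square root of the mass function of $\zeta_x$ moves by $2\sin(\pi/2M_x)\le\pi/M_x$ in $\ell_2$ under a unit shift. The triangle inequality and the subadditivity of squared Hellinger distance give, for every integer vector $h'$,

$$d_{\rm TV}(\zeta,\zeta+h')\le\pi\Big(\sum_x(h'_x/M_x)^2\Big)^{1/2}.\tag{7}$$

Call $\omega$ *good* if the conclusion of Lemma 4 holds and the conditional failure probability on $(\zeta,q)$ is at most $1/10$. By Markov's inequality, $\omega$ is good except with probability $11\epsilon^2$.

*The error of a good subspace.* Fix a good $\omega$. The orthogonal complement of $z\odot V$ is $\{h/z:h\in H\}$, so
$$e(V;z,q)=\max\{\langle k_q,h\rangle:\ h\in H,\ \|h/z\|\le1\}.$$
Take a maximizer $h$, and note that $h=\sum_{x\notin B}h_xb_x$. Let $a_x=\lfloor Mh_x/100\rfloor$ and $h'=\sum_{x\notin B}a_xb_x$. Then $\|h'-Mh/100\|_1\le n^2$. We obtain two bounds:

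- By (7), $d_{\rm TV}(\zeta,\zeta+h')\le\pi/50<1/10$.
- Since $|h_x|\le z_x$, we have $\eta\sum|a_x|\le\eta(M/\tau+n)\le1/10$.

The answer on $\zeta$ is correct with probability at least $9/10$. By the first bound, with probability at least $8/10$ the vector $\zeta+h'$ lies in the support of the law of $\zeta$ and the answer on it is correct. By the second bound, the two answers can be coupled to differ with probability at most $1/10$.

So a single number is a correct answer for two supported datasets that differ by $h'$. Each supported dataset has $\mu_q\le M+202n^3$. Hence
$$\frac M{100}\langle k_q,h\rangle\le\langle k_q,h'\rangle+n^2\le2\epsilon(M+202n^3)+n^2\le3\epsilon M.$$

Thus $e(V;z,q)\le300\epsilon$ for good $\omega$, while $e(V;z,q)\le1$ always. It follows that $\mathbb Ee^2\le(301\epsilon)^2$. The construction of $V$ did not depend on $z$ or $q$, so Lemma 1 gives $\mathsf R_{301\epsilon}=O(s_0\log^2T)$. Since $301\epsilon\le1/8$, Lemma 2 gives $\mathsf R_\epsilon=O(s_0\log^3T)$. ∎

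## 5 Discussion

### 5.1 Dependence on the Density Floor

The kernels of Section 4.1 have weighted rank $\Omega(1/\tau)$. Other kernels have weighted rank bounded independently of $\tau$, even when the kernel matrix has full rank.

**Corollary 1 (Kernels of Low-Rank Magnitude).** *Suppose $|G|\le k\le A|G|$ entrywise, where $G$ has rank $\rho$ and $A\ge1$. Then $\mathsf R_\epsilon\le(\rho+1)\lceil9A^2/\epsilon^2\rceil$ for every $\tau$. Under the assumptions of Theorem 3, $O((\rho+1)A^2\epsilon^{-2}\log^9T)$ bits suffice.*

*Proof.* Hash into $\lceil9A^2/\epsilon^2\rceil$ buckets. On each bucket, use the span of the constants and the functions $G(\cdot,q)$. Let $f=k_q+\tau$, and let $x_0$ maximize $z_xf(x)$ in the bucket. If $k_q(x_0)\ge\tau$, take $g=f(x_0)G(\cdot,q)/G(x_0,q)$. Otherwise take the constant $g=f(x_0)$. In both cases $g(x_0)=f(x_0)$ and $|f-g|\le3Af$. Now apply (2) and Lemma 1. ∎

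### 5.2 Computation and Dimension

Theorem 3 concerns memory only. Lemma 1 gives no efficient way to find the feature distribution for an arbitrary kernel, and the decoder examines every point of $X$. We have not tried to minimize the logarithmic factors.

On a $d$-dimensional grid, $\log T$ is at least of order $d$, so the two bounds differ by a polynomial in $d$. The theorem therefore determines the powers of $1/\epsilon$ and $1/\tau$ when $d$ and $\log T$ are polylogarithmic in these parameters. It does not determine the dependence on $d$. In particular, it is consistent with the advantage of RACE over stored samples in very high dimension.

## 6 Conclusion

For a bounded nonnegative kernel on a finite domain, the memory of relative-error density estimation under insertions and deletions is determined by a weighted low-rank approximation problem. This holds up to polylogarithmic factors, for small $\epsilon$ and a sufficiently large polynomial bound on the stream length. One linear sketch design attains the bound for every such kernel and returns a weighted subset of the data. It remains open whether the weights can always be made nonnegative at the same cost, as they are in graph sparsifiers [2, 3]. It would also be useful to compute the weighted rank for weighted spectral sketching of graphs, studied in [10].
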